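# BEST NETWORK FLOW BOUNDS FOR THE QUADRATIC KNAPSACK PROBLEM WITH A FIXED NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Chaillou, Hansen and Mahieu obtained the best Lagrangean bound for the quadratic knapsack problem with $n-1$ maximum flows, when there is one constraint and its coefficients are non-negative. It is shown that nearly the same number suffices for any fixed number $k$ of constraints, with real coefficients of either sign. For non-negative quadratic profits and every fixed $\varepsilon>0$, a randomized algorithm finds exact best multipliers with an expected $O(n^{1+\varepsilon})$ maximum flows on $n+2$ vertices. It takes an expected $O(n^{2+\varepsilon}(n+m))$ operations in all, where $n$ is the number of variables and $m$ the number of quadratic terms. The hidden constants depend only on $k$ and $\varepsilon$.

## 1. INTRODUCTION.

We consider the problem

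$$\text{Maximize } f(x)=\sum_{i=1}^n\sum_{j=1}^n c_{ij}x_ix_j \tag{1}$$

subject to

$$\sum_{j=1}^n a_jx_j\le b, \tag{2}$$

$$x\in\{0,1\}^n, \tag{3}$$

where $a_1,\dots,a_n,b\in\mathbb R^k$. Put $q_{ij}=c_{ij}+c_{ji}$ for $i\ne j$, and let $m$ count the unordered pairs with $q_{ij}\neq0$. We assume that all $q_{ij}\ge0$ and that some $x\in[0,1]^n$ satisfies (2). There are no other sign conditions.

Identify a 0-1 vector with a set $S$ of items. For $\lambda\in\mathbb R^k_+$, let

$$h(S,\lambda)=f(S)+\lambda\cdot\Big(b-\sum_{j\in S}a_j\Big),\qquad \bar f(\lambda)=\max_S h(S,\lambda).$$

One maximum flow gives the upper bound $\bar f(\lambda)$. The *best multipliers* are those which minimize it.

For $k=1$ and $a_j\ge0$, Chaillou, Hansen and Mahieu ([6]) find the best multiplier with at most $n-1$ flows and $O(n^4)$ operations. Gallo, Grigoriadis and Tarjan ([9]) reduce the work to that of one preflow computation. Both methods rely on an inclusion property: the optimal sets are nested as $\lambda$ varies. With two parameters, even a monotone network can have exponentially many distinct minimum cuts ([1]).

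For several constraints, cutting plane methods are fast on short integers, but their number of steps depends on the length of the data. Bounds independent of that length come from multidimensional parametric search ([8], [18], [21]). This nests one search per multiplier, so the exponent grows with $k$. Even with the parallel flow algorithm of [13], each further multiplier costs a factor of about $n+m$.

The strongly polynomial algorithms found in 2026 for general linear programming also apply; that of [15], which improves one due to OpenAI, has exponent 50. For the related submodular line search with a single direction of mixed signs, $O(n^2)$ minimizations are shown to suffice in [10].

**Theorem.** *Fix $k\ge1$ and $\varepsilon>0$. Under the assumptions above, best multipliers and the best bound can be computed exactly, by a randomized algorithm which is always correct, with either of the following expected costs:*

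*(i) $O(n^{1+\varepsilon})$ maximum flows and $O(n^{2+\varepsilon}(n+m))$ other operations;*

*(ii) $O((n+m)^{1+\varepsilon})$ maximum flows and $O((n+m)^{2+\varepsilon})$ other operations.*

*These flows are computed in networks with $n+2$ vertices and $O(n+m)$ arcs. For rational data, all numbers have polynomial length.*

Arithmetic operations and comparisons have unit cost. Each flow takes $O(n(n+m))$ operations ([14], [19]), so the whole of version (i) takes $O(n^{2+\varepsilon}(n+m))=O(n^{4+\varepsilon})$. Both estimates of [6] thus hold for every fixed $k$, up to a factor $n^\varepsilon$.

The other operations in (i) include auxiliary closure problems with small integer weights; version (ii) needs none. For one constraint with non-negative coefficients, [9] remains faster. Our constants are large, and the result is theoretical.

Section 2 gives a substitute for the inclusion property and a measure of progress whose range is nearly linear in $n$. Section 3 presents the algorithms. Section 4 counts their operations and treats quadratic profits of either sign.

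Several tools are borrowed. We fix arcs of large residual capacity as Orlin does ([19]), and double weights as Clarkson does ([7]). A recursive search with weighted candidates also underlies the algorithms described in [15]. Our lowest level is a multidimensional search of the kind used in [3] and [16]. The measure of progress is suggested by random perturbation estimates of counting functions ([12]) and by the learning of an order from counterexamples (see [2]). Property 6 adapts Ta-Shma's proof of the isolation lemma ([20]).

## 2. PROPERTIES OF THE LAGRANGEAN FUNCTION.

A *point* is a vector $z=(\lambda,t)\in\mathbb R^{k+1}$. The *slack* $\sigma_z(S)=t-h(S,\lambda)$ is affine in $z$. Put $t_0=\sum_j\min(0,c_{jj})$. Writing a solution of (2) in $[0,1]^n$ as a convex combination of 0-1 vectors shows that $\bar f(\lambda)\ge t_0$ for $\lambda\ge0$. We therefore have to solve

$$t^*=\min\{t:\ \lambda\ge0,\ t\ge t_0,\ \sigma_z(S)\ge0\text{ for all }S\}. \tag{4}$$

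We use a symmetric form of the network of [6]. Its vertices are the items, a source $s$ and a sink $p$. With $g_j=c_{jj}+\frac12\sum_{i\ne j}q_{ij}-\lambda\cdot a_j$, its arcs are:

- $(s,j)$ and $(j,p)$, of capacities $\max(0,g_j)$ and $\max(0,-g_j)$;
- $(i,j)$ and $(j,i)$, each of capacity $q_{ij}/2$, when $q_{ij}>0$;
- $(j,s)$ and $(p,j)$, of infinite capacity; these form the set $D_0$.

There are $M=4n+2m$ arcs. An arc *leaves* $S$ if it goes from $S\cup\{s\}$ to the complement of that set. The arcs leaving $S$ have total capacity

$$\lambda\cdot b+\sum_j\max(0,g_j)-h(S,\lambda). \tag{5}$$

A *state* is a set of arcs $D\supseteq D_0$ which contains no path from $s$ to $p$, and which contains every arc whose ends lie in the same strong component of $D$. Let $\mathcal F(D)$ be the non-empty family of sets left by no arc of $D$, and put

$$\Delta_D(z)=\max_{S\in\mathcal F(D)}\big(-\sigma_z(S)\big).$$

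In particular, $D_0$ is a state and $\mathcal F(D_0)$ contains all sets.

Give the arcs of $D$ infinite capacity, and compute a maximum flow by a fixed deterministic algorithm. Let $r_e$ be the residual capacity of arc $e$, that is, its capacity minus its flow plus the flow on its reverse.

**Property 1.** *For $S\in\mathcal F(D)$, we have $\sigma_z(S)+\Delta_D(z)=\sum_{e\text{ leaving }S}r_e$.*

*Proof.* By (5) and the max-flow min-cut theorem, both sides equal the capacity of the cut minus the value of the flow. ∎

Suppose $\Delta_D(z)>0$ and $\theta\ge1$. The *refinement* $D[z,\theta]$ is obtained by adding to $D$ all arcs with $r_e>\theta\Delta_D(z)$, and then all arcs inside strong components. It costs one flow and $O(M)$ operations.

**Property 2.** *$D[z,\theta]$ is a state. Its family contains every set attaining $\Delta_D(z)$, and all members $S$ of that family satisfy $\sigma_z(S)<M\theta\Delta_D(z)$.*

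*Proof.* By Property 1, the arcs leaving a set which attains $\Delta_D(z)$ have $r_e=0$. Adding arcs inside strong components does not change the family. The inequality also follows from Property 1. ∎

The next property takes the place of the inclusion property.

**Property 3.** *Let $\bar D=D[\bar z,\theta]$. There is a closed half-space containing $\bar z$ such that, for every $z$ in it and every state $H\subseteq\bar D$,*

$$\Delta_H(z)>0\quad\text{and}\quad H[z,4M^2\theta]\subseteq\bar D.$$

*Proof.* Let $S^*$ attain $\bar\Delta=\Delta_D(\bar z)$. For each arc $e=(i,j)\notin\bar D$ we define an affine function $u_e$.

If $e$ leaves some $S_e\in\mathcal F(\bar D)$, put $u_e(z)=\sigma_z(S_e)$.

Otherwise $j$ is reachable from $i$ in $\bar D$. Indeed, the vertices reachable from $i$ include $s$. If they omitted $j$, they would also omit $p$, and would give a member of $\mathcal F(\bar D)$ left by $e$. As $e\notin\bar D$, its ends lie in different strong components, so $(j,i)\notin\bar D$. Hence $i$ and $j$ are items. In this case put $u_e(z)=q_{ij}$. This is the sum of the two residual capacities at $\bar z$, and is thus at most $2\theta\bar\Delta$.

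In both cases $u_e(\bar z)\le M\theta\bar\Delta$. With $\eta=1/(2M^2\theta)$, let

$$G(z)=\sigma_z(S^*)+\eta\sum_{e\notin\bar D}u_e(z).$$

Then $G(\bar z)\le-\bar\Delta/2$. We take the half-space $G(z)\le G(\bar z)$.

Let $z$ belong to it. The sets $S^*$ and $S_e$ lie in $\mathcal F(H)$, and one of them has negative slack because $G(z)<0$. Hence $\Delta=\Delta_H(z)>0$. Moreover,

$$(\sigma_z(S^*)+\Delta)+\eta\sum_{e\notin\bar D}(u_e(z)+\Delta)\le G(z)+(1+\eta M)\Delta<2\Delta .$$

All terms on the left are non-negative, so $u_e(z)+\Delta<4M^2\theta\Delta$ for each $e\notin\bar D$.

In the flow for $H$ and $z$ we have $r_e\le u_e(z)+\Delta$. This follows from Property 1 in the first case, and from $r_e\le q_{ij}$ in the second. Thus no arc outside $\bar D$ exceeds the threshold. Completing the strong components also stays within the state $\bar D$. ∎

The strong components of $D$ other than those of $s$ and $p$ are its *blocks*. Let $S_0$ be the set of items in the component of $s$. Order the blocks as $B_1,B_2,\dots$ so that every arc of $D$ between two blocks points to the earlier one. The sets $S_i=S_0\cup B_1\cup\dots\cup B_i$, $i\ge0$, belong to $\mathcal F(D)$. They form a *chain* $\pi$ of $D$.

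Every $S\in\mathcal F(D)$ is a union of $S_0$ and some blocks. Expanding $f$ gives

$$\sigma_z(S)=\sigma_z(S_0)+\sum_{B_i\subseteq S}\big(\sigma_z(S_i)-\sigma_z(S_{i-1})\big)+\kappa(S), \tag{6}$$

where $\kappa(S)$ is the sum of the profits $q_{uv}$ with $v$ in a block of $S$ and $u$ in an earlier block outside $S$.

From a finite family of vectors in $\mathbb R^d$ one can select at most $d$ which generate all the others with coefficients of absolute sum at most $2^d-1$. To do so, pivot on an entry of largest absolute value in a non-zero coordinate, eliminate that coordinate, and continue. Each pivot changes a bound $\beta$ on the sum into at most $1+2\beta$.

Apply this to the slacks of the chain. In $O(M)$ operations we obtain at most $k+2$ sets $W_l\in\pi$ such that, by (6), each $S\in\mathcal F(D)$ satisfies

$$\sigma_z(S)=\sum_l\beta_l(S)\sigma_z(W_l)+\kappa(S),\qquad \sum_l|\beta_l(S)|\le\Gamma:=(2n+1)2^{k+2}. \tag{7}$$

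Put $\nu(z)=\max_l|\sigma_z(W_l)|$, so that $\Delta_D(z)\le\Gamma\nu(z)$. Given an integer $\Lambda\ge2$, let $\delta=1/(2\Lambda(\Gamma+m))$. The *signature* of $z$ for $(D,\pi)$ is a special symbol if $\nu(z)=0$. Otherwise it consists of all the integers

$$\left\lfloor\frac{\sigma_z(W_l)}{\delta\nu(z)}\right\rfloor\quad\text{and}\quad\min\left(\left\lfloor\frac{q_{ij}}{\delta\nu(z)}\right\rfloor,\ \frac\Gamma\delta\right).$$

**Property 4.** *a) If $0<\Delta_D(z)\le\nu(z)/\Lambda$, some member of $\pi$ has slack at least $\Lambda\Delta_D(z)$.*

*b) Let $z$ and $z'$ have the same signature, and let $S\in\mathcal F(D)$ have $\sigma_z(S)<0$. Then $\nu(z),\nu(z')>0$ and*

$$\frac{\sigma_{z'}(S)}{\nu(z')}\le\frac{\sigma_z(S)}{\nu(z)}+\frac1{2\Lambda}.$$

*c) The signature is determined by $O(\log(\Lambda M))$ sign tests, taken from a fixed family of $(\Lambda M)^{O(1)}$ affine functions of $z$. Each test is selected from the previous answers in $O(M)$ operations.*

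*Proof.* a) Some $W_l$ has $|\sigma_z(W_l)|\ge\Lambda\Delta_D(z)$. Its slack is at least $-\Delta_D(z)$, and so must be positive.

b) By (7), $\nu(z)>0$ and $\kappa(S)<\Gamma\nu(z)$. Hence no term $q_{ij}$ of $\kappa(S)$ reaches the cap $\Gamma/\delta$ in the signature. For these terms $q_{ij}/\nu$ changes by at most $\delta$ between $z$ and $z'$, and so does each $\sigma(W_l)/\nu$. The total change is at most $(\Gamma+m)\delta=1/(2\Lambda)$.

c) A constant number of tests decides whether $\nu=0$ and identifies $\nu$ with one of the affine functions $\pm\sigma_z(W_l)$. Binary search then gives the integers of the first kind.

For the second kind we must locate $\nu$ in the $m$ monotone sequences $q_{ij}/(v\delta)$, $v=1,\dots,\Gamma/\delta$. Take the middle term of what remains of each sequence, weighted by the remaining length, and compare $\nu$ with the weighted median of these terms. Each such test settles at least a quarter of the remaining terms. ∎

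We now construct the measure of progress. A *schedule* of $D$ gives each block $B$ an integer starting time $y_B$ and the interval $[y_B,y_B+|B|]$. If the components of $s$ and $p$ contain $n_s$ and $n_p$ items, all intervals must lie in $[n_s,n-n_p]$. An arc of $D$ from $B$ to another block $B'$ imposes

$$y_{B'}+|B'|\le y_B.$$

Other overlaps are allowed. Every chain yields a schedule.

Let $K=\lceil2\log_2n\rceil+2$. Draw independent *prizes* $\xi(j,v)$, for $1\le j\le n$ and $0\le v<n$. Each equals $i$ with probability $2^{-i-1}$ for $0\le i<K$, and equals $K$ with probability $2^{-K}$. Define

$$V_\xi(D)=\max_{\text{schedules }y}\ \sum_{\text{blocks }B}\big(K+1+\xi(\min B,y_B)\big).$$

This is an integer between $0$ and $n(2K+1)$.

Schedules are closed under componentwise minimum and maximum, and the objective is separable. There is therefore a least optimal schedule. Ordering the blocks by its starting times, with ties broken by $\min B$, gives a chain $\pi(D,\xi)$.

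As in [17], finding this schedule is a maximum closure problem on the statements "$y_B\ge v$". That problem has $O(n^2)$ vertices, $O(nM)$ arcs and integer weights of absolute value at most $K$. Maximum flow with polynomially bounded integer capacities takes deterministic almost-linear time ([5]). Thus $V_\xi(D)$ and $\pi(D,\xi)$ cost $(nM)^{1+o(1)}$ operations.

**Property 5.** *If $D\subseteq D'$ are states, then $V_\xi(D')\le V_\xi(D)$. The inequality is strict if their strong components differ.*

*Proof.* Take an optimal schedule of $D'$, and give the $D'$-components of $s$ and $p$ the initial and final intervals reserved for them. Within the interval of each $D'$-component, place its $D$-components consecutively in an order compatible with $D$, with that of $s$ first and that of $p$ last. This is a schedule of $D$.

A block of $D'$ which is not split keeps its prize. A split block loses at most $K$ in prizes, and gains at least $K+1$ from an additional block. Splitting the component of $s$ or of $p$ gains at least $K+1$ and loses nothing. ∎

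**Property 6.** *Let $D\subseteq D'$ be fixed states. If $\pi(D,\xi)\not\subseteq\mathcal F(D')$ with probability at least $1/2$, then $V_\xi(D')\le V_\xi(D)-1$ with probability at least $1/16$.*

*Proof.* By Property 5 we may suppose that the strong components are the same. Let $E$ be the event that $\pi(D,\xi)\not\subseteq\mathcal F(D')$ and all prizes are below $K$. Its probability is at least $1/2-n^22^{-K}\ge1/4$.

For $\xi\in E$, let $y$ be the least optimal schedule of $D$. Some arc of $D'$ leaves a member of the chain. Since the components are unchanged, this arc goes from a block $B$ to a block $B'$ with $y_B\le y_{B'}$. Select such a pair by a fixed rule depending only on $y$. Obtain $\xi^+$ from $\xi$ by adding 1 to the two prizes which $B$ and $B'$ collect in $y$.

The value of $y$ rises by 2, and no schedule rises by more. So $y$ is still the least optimal schedule. Hence $\xi^+$ determines $y$, the pair and $\xi$, and the map $\xi\mapsto\xi^+$ is injective. Also, $\xi^+$ has at least a quarter of the probability of $\xi$.

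No schedule of $D'$ collects both increased prizes. Therefore

$$V_{\xi^+}(D')\le V_\xi(D)+1=V_{\xi^+}(D)-1,$$

and the image of $E$ has probability at least $1/16$. ∎

## 3. ALGORITHMS.

The two versions differ only in the *height* $\Psi_\omega(D)$ of a state and in the choice of chains.

In version (i), $\omega$ is a list of $J=\lceil\log_2n\rceil^2$ independent prize arrays, and $\Psi_\omega(D)=\sum_{\xi\in\omega}V_\xi(D)$. Put $\Psi^*=Jn(2K+1)$. A *random chain* of $D$ is $\pi(D,\xi)$ for a fresh array $\xi$.

In version (ii), $\omega$ is void, $\Psi_\omega(D)=M-|D|$ and $\Psi^*=M$. A fixed chain of $D$ serves as its random chain.

In both versions the height lies in $[0,\Psi^*]$ and does not increase when the state grows.

Let $\rho\ge2$ be an integer constant, to be chosen in Section 4. Let $L$ be the least integer with $\rho^L>\Psi^*$. For $0\le\ell\le L$, put

$$\gamma=\frac1{8(k+2)},\quad T=2(k+2)\rho\Big\lceil\log_2\frac2\gamma\Big\rceil,\quad \theta_\ell=(4M^2)^{L-\ell},\quad \alpha_\ell=\frac{\gamma^{L-\ell}}2 .$$

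As $L=O(\log n)$, we have for large $n$

$$2^{TL}(15/16)^J\le\alpha_0/2. \tag{8}$$

Smaller instances are solved by writing out (4).

A point $z$ is *$\ell$-good* for $(D,\omega)$ if $\Delta_D(z)\le0$, or else

$$\Psi_\omega(D[z,\theta_\ell])\le\Psi_\omega(D)-\rho^\ell.$$

A call at level $\ell$ seeks a point which is $\ell$-good for most pairs $(D,\omega)$ of a certain distribution. That distribution is specified by a *history*, which consists of lists $Z_L,\dots,Z_{\ell+1}$ of fewer than $T$ points each. The first algorithm draws from it.

**ALGORITHM 1.**

a) *Initialization.* Draw a fresh $\omega$ and set $D:=D_0$.

b) *Descent.* For $j=L,L-1,\dots,\ell+1$:

b.1) Start a list with the single entry $D$, of weight 1.

b.2) Take the points $z$ of $Z_j$ in order. For each entry $H$ present before $z$ is taken, of weight $w$, do the following. If $z$ is not $(j-1)$-good for $(H,\omega)$, double the weight of $H$. If it is good and $\Delta_H(z)>0$, keep $H$ and append the entry $H[z,\theta_{j-1}]$ with weight $\gamma w$.

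b.3) Replace $D$ by an entry drawn with probability proportional to its weight.

c) Return $(D,\omega)$.

Each list has at most $2^T$ entries, so a draw uses $O(L)$ flows and evaluations of the height. The state returned arises by refining along a subsequence of the history. It therefore belongs to a collection of at most $2^{TL}$ states which depends on the history but not on $\omega$.

The next algorithm treats level 0. Signatures are taken with $\Lambda=M\theta_0$.

**ALGORITHM 2.**

a) *Initialization.* Draw $R$ independent states by Algorithm 1, and a random chain for each; $R$ is specified in the proof of Property 7. Set $Q:=\{z:\lambda\ge0,\ t\ge t_0\}$ and $\tau:=+\infty$. Throughout, $P$ denotes the convex set $Q\cap\{t<\tau\}$.

b) *Search.* Call CLEAR$(\mathbb R^{k+1})$. For an affine subspace $\Phi$, the procedure CLEAR$(\Phi)$ is as follows.

b.1) Run the sign tests for the signatures of all sampled pairs $(D,\pi)$. To answer a test on a function $g$, first call CLEAR$(\Phi\cap\{g=0\})$, unless $g$ is constant on $\Phi$. If $P\cap\Phi$ is then empty, return. Otherwise answer with the sign of $g$ at any point of $P\cap\Phi$.

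b.2) Find a vertex $z$ of $Q\cap\Phi$ which minimizes $t$. Compute $\Delta_D(z)$ for each sampled pair.

b.3) If some pair has $\Delta_D(z)>\nu(z)/(2\Lambda)$, add to $Q$ the constraint $\sigma(S)\ge0$ for a set $S$ attaining $\Delta_D(z)$. Otherwise record $z$ and set $\tau$ to its last coordinate.

c) Return the last point recorded.

We use the net theorem of [4] in the following form. For a probability distribution and a family of events of VC-dimension at most $v\ge1$, take a sample of size $O((v/\alpha)\log(1/\alpha))$, where $\alpha\le1/2$. With probability at least $1-\alpha$, the sample meets every event in the family whose probability exceeds $\alpha$.

**Property 7.** *For a suitable $R=O(\alpha_0^{-1}\log^3n)$ and every history, Algorithm 2 returns a point with $\lambda\ge0$ and $t\le t^*$. With probability at least $1-\alpha_0$, this point is 0-good for an independent draw $(D,\omega)$ of Algorithm 1.*

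*Proof.* We first show, by induction on the dimension, that CLEAR$(\Phi)$ makes $P\cap\Phi$ empty. After a recursive call in b.1), the convex set $P\cap\Phi$ misses $\{g=0\}$. Thus every answer is valid on the whole of $P\cap\Phi$, and it remains valid as $P$ shrinks.

If b.2) is reached, $P\cap\Phi$ is non-empty, so it contains $z$. All its points have the same signatures as $z$. A constraint added in b.3) excludes all of them, by Property 4b). If instead $z$ is recorded, they are excluded by the new value of $\tau$.

At the end $P$ is empty, while $Q$ still contains an optimal solution of (4). Hence $\tau\le t^*$, which proves the first assertion.

Call a point $z$ *exposed* by $(D,\pi)$ if some $z'$ with the same signature has $\Delta_D(z')>\nu(z')/\Lambda$. By Property 4b), this implies $\Delta_D(z)>\nu(z)/(2\Lambda)$. The point returned is therefore exposed by no sampled pair.

For each $z$, consider the event formed by the pairs which expose it. Among $v$ given pairs, those which expose $z$ are determined by the face containing $z$ in an arrangement of $v(\Lambda M)^{O(1)}$ hyperplanes of $\mathbb R^{k+1}$, by Property 4c). If these pairs are shattered, then $2^v\le(v(\Lambda M)^{O(1)})^{k+1}$. So the VC-dimension is $O(\log(\Lambda M))=O(\log^2n)$.

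Choose $R$ by the net theorem with $\alpha=\alpha_0/8$. The returned point $z$ is then exposed by an independent pair $(D,\pi)$ with probability at most $\alpha_0/4$.

Call $D$ *regular* for $z$ if its random chain exposes $z$ with probability at most $1/2$. By Markov's inequality, the independently drawn state is irregular with probability at most $\alpha_0/2$. If $D$ is regular and $\Delta_D(z)>0$, Properties 4a) and 2 show that, with probability at least $1/2$, its random chain is not contained in $\mathcal F(D[z,\theta_0])$.

In version (ii) the refinement then contains a new arc, and $z$ is 0-good.

In version (i), fix $z$ and such a state $D$. By Properties 5 and 6, the probability over $\omega$ that $z$ is not 0-good for $(D,\omega)$ is at most $(15/16)^J$. The fresh $\omega$ is independent of $z$, and the state drawn belongs to a fixed collection of at most $2^{TL}$ states. A union bound over that collection, with (8), adds at most $\alpha_0/2$ to the probability of failure. ∎

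A *centerpoint* of $z_1,\dots,z_T\in\mathbb R^{k+1}$ is a point of their convex hull such that every closed half-space containing it contains $z_i$ for at least $T/(k+2)$ indices $i$. By Helly's theorem, the convex hulls of all subfamilies omitting fewer than $T/(k+2)$ indices have a common point. Any such point is a centerpoint, and a linear program of constant size finds one.

**ALGORITHM 3** (level $\ell$, with a given history).

a) *Lowest level.* If $\ell=0$, return the result of Algorithm 2.

b) *Recursion.* For $i=1,\dots,T$, obtain $z_i$ from Algorithm 3 at level $\ell-1$, with the history extended by $Z_\ell=(z_1,\dots,z_{i-1})$.

c) *Combination.* Return a centerpoint $\bar z$ of $z_1,\dots,z_T$.

**Property 8.** *For every level $\ell$ and every history, Algorithm 3 returns a point with $\lambda\ge0$ and $t\le t^*$. With probability at least $1-\alpha_\ell$, this point is $\ell$-good for an independent draw $(D,\omega)$ of Algorithm 1 with that history.*

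*Proof.* The case $\ell=0$ is Property 7. The first assertion is preserved by convex combinations.

Let $\ell\ge1$. For the analysis, start from the independent pair $(D,\omega)$ and build the weighted list of Algorithm 1 with $j=\ell$ and the points $z_1,\dots,z_T$. Just before $z_i$ is taken, let $\beta_i$ be the fraction of the weight carried by entries for which $z_i$ is not $(\ell-1)$-good.

Given $z_1,\dots,z_{i-1}$, an entry drawn by weight has, together with $\omega$, exactly the distribution specified for the $i$-th recursive call. It is also independent of that call. By induction, $\mathbb E\beta_i\le\alpha_{\ell-1}=\gamma\alpha_\ell$. Markov's inequality gives $\sum_i\beta_i\le\gamma T$ with probability at least $1-\alpha_\ell$. In that event the final total weight is at most

$$\prod_i(1+\gamma+\beta_i)\le e^{2\gamma T}<2^{T/(2(k+2))}. \tag{9}$$

Suppose now that $\bar z$ is not $\ell$-good. Then $\bar D=D[\bar z,\theta_\ell]$ is defined, and

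$$\Psi_\omega(\bar D)>\Psi_\omega(D)-\rho^\ell. \tag{10}$$

The half-space of Property 3 contains $z_i$ for at least $T/(k+2)$ indices.

Mark the first entry $D$ of the list. We shall keep the mark on an entry $H\subseteq\bar D$. At each of these indices, Property 3 gives $\Delta_H(z_i)>0$ and $H[z_i,\theta_{\ell-1}]\subseteq\bar D$. If $z_i$ is not $(\ell-1)$-good for $(H,\omega)$, the marked weight doubles. If it is good, move the mark to the appended entry. This multiplies the marked weight by $\gamma$ and lowers the marked height by at least $\rho^{\ell-1}$. At all other indices the mark stays in place and its weight does not decrease.

The marked height is always at least $\Psi_\omega(\bar D)$. By (10), the mark moves fewer than $\rho$ times. Its final weight is therefore at least

$$(\gamma/2)^\rho\,2^{T/(k+2)}\ge2^{T/(2(k+2))},$$

by the choice of $T$. This is incompatible with (9). ∎

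To solve (4), run Algorithm 3 at level $L$ with the empty history, and test by one flow whether the result satisfies $\Delta_{D_0}(z)\le0$. Repeat until it does. An accepted point satisfies $\bar f(\lambda)\le t\le t^*$, so it is optimal.

Since no height can fall by $\rho^L>\Psi^*$, every point which is $L$-good for $(D_0,\omega)$ is accepted. As $\alpha_L=1/2$, the expected number of runs is at most two.

## 4. COMPUTATIONAL COMPLEXITY.

*Proof of the Theorem.* Correctness has just been shown. Put $X=\gamma^{-L}\log_2 n$. In Algorithm 2 we have $R=O(X^3)$, and each signature takes $O(X^2)$ tests. The procedure CLEAR recurses to depth at most $k+1$, so it is called $O(X^{5(k+1)})$ times.

Each call adds at most one constraint and uses at most $R$ flows. To test whether $P\cap\Phi$ is empty, and to find a point in it, we minimize $t$ over $Q\cap\Phi$. In fixed dimension this takes time linear in the number of constraints ([16]).

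Including its draws, Algorithm 2 thus uses $O(X^c)$ flows, evaluations of the height and random chains, and $O(X^cM)$ other operations. The exponent $c$ depends only on $k$.

One run at level $L$ calls Algorithm 2 exactly $T^L$ times. Here $T=c'\rho$, where $c'$ depends only on $k$. Put $C=c'\gamma^{-c}$, which does not depend on $\rho$, and choose $\rho\ge C^{2/\varepsilon}$. Since $\rho^{L-1}\le\Psi^*$,

$$T^LX^c=\rho^LC^L(\log_2n)^c=O\big((\Psi^*)^{1+\varepsilon/2}\log^cn\big).$$

In version (i), $\Psi^*=O(n\log^3n)$, and a height or a chain costs $(nM)^{1+o(1)}$ operations. In version (ii), $\Psi^*=M$, and each costs $O(M)$. As $M=O(n^2)$, both bounds follow.

Finally, let the data be rational. Algorithm 2 returns a vertex defined by slacks, signature tests and the initial inequalities. These have polynomial length whatever the history, since the history affects only which states are drawn. Each level of centerpoints multiplies the length by at most a constant, and there are $O(\log n)$ levels. ∎

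When some $q_{ij}$ are negative, the corresponding network flow bound is the value of the standard linearization. It is obtained by the doubling of variables familiar from roof duality ([11]).

**Corollary.** *Fix $k$ and $\varepsilon$, let the $c_{ij}$ have arbitrary signs, and suppose that (2) has a solution in $[0,1]^n$. The maximum over these solutions of*

$$F(x)=\sum_jc_{jj}x_j+\sum_{i<j,\ q_{ij}>0}q_{ij}\min(x_i,x_j)+\sum_{i<j,\ q_{ij}<0}q_{ij}\max(0,x_i+x_j-1)$$

*can be computed exactly within the expected bounds of the Theorem.*

*Proof.* Suppose first that no $q_{ij}$ is negative. Then $F(x)$ is the mean of $f(\{j:x_j>v\})$ over $v\in[0,1]$. The Lagrangean of $F$ therefore attains its maximum over the cube at a 0-1 vector, and linear programming duality shows that the required value is $t^*$.

In general, let $F_+$ denote the first two sums in $F$. For $(x,x')\in[0,1]^{2n}$, maximize

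$$\frac12\Big(F_+(x)+F_+(\mathbf 1-x')+\sum_{i<j,\ q_{ij}<0}q_{ij}\big(\max(0,x_i-x'_j)+\max(0,x_j-x'_i)\big)\Big),$$

with (2) imposed on $(x+\mathbf 1-x')/2$. We have $\min(1-u,1-v)=1-u-v+\min(u,v)$ and $\max(0,u-v)=u-\min(u,v)$. Up to an additive constant, this is therefore a problem of the first kind, with $2n$ variables and $2m$ quadratic terms.

Its objective is concave, and the problem is invariant under $(x,x')\mapsto(\mathbf 1-x',\mathbf 1-x)$. Averaging gives an optimal solution with $x'=\mathbf 1-x$, where the objective equals $F(x)$. ∎
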